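# Interpretability without loss of rate in functional linear regression over solid classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coefficient function with a few polynomial pieces is easy to interpret, but the true function need not have that form. We ask how much accuracy is lost by insisting that the estimate does. We consider functional linear regression with Gaussian errors, any predictor with a finite second moment, and any *solid* class of coefficient functions, meaning a bounded class closed under shrinkage of the $d$th derivative and the initial values. If some estimator attains a regularly varying prediction rate $\rho_n\gtrsim1/n$ over the class, we prove that a spline estimator with $O(n\rho_n)$ knots attains it too. No sparsity, eigenvalue or identifiability condition is needed. Under a small-ball condition, this number of grid knots is optimal up to a logarithm when the minimax rate is $n^{-r}$ with $0<r<1$. Under the same condition, and with known noise level, one subset-selection estimator adapts to all solid classes at a logarithmic price. For Gaussian predictors and rearrangement-invariant norm balls we also give a computationally efficient version. The proofs rest on an inequality for arbitrary design matrices: the ideal subset risk of a coefficient vector is at most $\pi$ times the amount of pure noise that least squares can fit using coefficients of no greater magnitude.

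## 1. Introduction

In functional linear regression a scalar response is related to a curve by

$$Y_i=\int_0^1X_i(t)\beta(t)\,dt+\varepsilon_i,\qquad i=1,\dots,n.\tag{1}$$

An estimate of $\beta$ should predict well, and it should be simple enough to read. These two aims have led to different methods. Principal components and smoothing splines attain minimax rates under assumptions on the covariance of $X$ [Hall and Horowitz (2007), Crambes, Kneip and Sarda (2009), Cai and Yuan (2012)], but their estimates have no simple description. James, Wang and Zhu (2009) proposed making derivatives of the estimate sparse, so that it consists of a few polynomial pieces, some of them zero. Their method, FLiRTI, was followed by other locally sparse procedures [Zhou, Wang and Wang (2013), Lin et al. (2017)].

The promise of FLiRTI is that a simple estimate can be as accurate as a complicated one. Its theory supports this when the truth is itself sparse and the derived design matrix is nearly orthogonal. Both conditions are restrictive. Smooth curves do not usually have sparse derivatives, and neighboring columns of the design become collinear as the grid is refined. This leaves the basic question open. When neither $\beta$ nor $X$ is favorable, must an estimate with few pieces converge more slowly than the best unrestricted estimate?

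We show that it need not, for every predictor with a finite second moment and every solid class. Solid classes include Lipschitz, Sobolev and total variation balls of integer order, monotone functions, and many weighted and nonconvex classes. Our main result, Theorem 3, says that any regularly varying rate $\rho_n\gtrsim1/n$ attainable over such a class is attainable with $O(n\rho_n)$ knots. A regular model with $k$ parameters has risk of order $k/n$, so this is the number of parameters that the rate would suggest. The minimax rate itself is unknown in this generality, and the proof never computes it.

For orthogonal designs, the link between solid classes and sparse approximation is due to Donoho (1993). For correlated designs, the closest results that we know concern two particular geometries. Siegel and Xu (2022) and Li and Siegel (2024) bound sparse approximation errors over the convex hull of a dictionary by its entropy. Nyström and sampling theorems give comparable conclusions for Hilbert balls [Alaoui and Mahoney (2015), Dolbeault, Krieg and Ullrich (2023)]. Our Theorem 1 involves only the box determined by a single coefficient vector. It therefore applies to all solid classes and all designs at once.

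Section 2 describes the model and two fitting operations. Section 3 gives nonasymptotic bounds and then rates. Section 4 treats computation, estimation of $\beta$ itself, zero regions and generalized linear models. Section 5 discusses related work and limitations. Proofs are in the appendices.

## 2. Methodology

### 2.1. The model

In (1), the $X_i$ are independent copies of a random element $X$ of $L^2[0,1]$ with $E\|X\|_2^2\le B^2$. The errors are independent $N(0,\sigma^2)$ variables, independent of the curves. We omit the intercept and write

$$\|h\|_\Gamma^2=E\langle X,h\rangle^2,\qquad\|h\|_n^2=\frac1n\sum_i\langle X_i,h\rangle^2 .$$

Fix $d\ge1$ and let $\psi_u(t)=(t-u)^{d-1}1\{t>u\}/(d-1)!$ for $0<u\le1$. If the $d$th derivative of $\beta$ is a finite measure, then

$$\beta(t)=\sum_{i<d}\beta^{(i)}(0)\frac{t^i}{i!}+\int\psi_u(t)\,\beta^{(d)}(du)=\int_\Theta\psi_\theta(t)\,\gamma(d\theta).\tag{2}$$

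Here $\Theta$ consists of $(0,1]$ and $d$ further points that index the monomials. The measure $\gamma$ records the derivative and the initial values.

**Definition 1.** A class $\mathcal F$ of functions (2) is *solid* if $|\gamma|(\Theta)\le M<\infty$ throughout $\mathcal F$, and if $\mathcal F$ is closed under replacing $\gamma$ by $f\gamma$ for measurable $f:\Theta\to[0,1]$.

With bounded initial values, each of the following conditions defines a solid class:

- $\|\beta^{(d)}\|_q\le1$, for a given $1\le q\le\infty$;
- $\beta^{(d-1)}$ has total variation at most one, with or without the requirement that it be monotone;
- $|\beta^{(d)}|\le w$, for a given integrable $w$.

Unions and intersections of solid classes with a common bound $M$ are solid. The minimax prediction risk is

$$R_n=\inf_{\tilde\beta}\sup_{\beta\in\mathcal F}E\|\tilde\beta-\beta\|_\Gamma^2,$$

where $\tilde\beta$ may use knowledge of $\mathcal F$, $\sigma$ and the law of $X$.

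The *grid dictionary* consists of the $d$ monomials and the functions $\psi_{j/p}$, $1\le j\le p$. For a linear combination $s$ of the $\psi_\theta$, let $|s|_0$ be its number of terms. Then $s$ is a spline of degree $d-1$ with at most $|s|_0$ knots. Let $\mathcal S_{k,p}$ be the set of combinations of at most $k$ grid functions. These are the curves with a sparse $d$th derivative that FLiRTI seeks.

### 2.2. Fitting the model

Let $V$ be the matrix of inner products between the curves and the $p+d$ dictionary functions. Write $|\cdot|$ for a Euclidean norm and $P_S$ for projection onto the span of the vectors indexed by $S$. We use two operations.

*Selection* takes a collection of subsets and chooses the one minimizing

$$|Y-P_SY|^2+25\sigma^2L|S|,\qquad L=\log(p+d).\tag{3}$$

The estimate is the least squares fit on that subset. This is a standard criterion [Foster and George (1994), Birgé and Massart (2001)], and we take $\sigma$ as known whenever it is used.

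*Thinning* turns a dense fit into a sparse one. Let $a_1,\dots,a_q$ be the nonzero contributions to a fit, for example $a_j=\tilde\gamma_jV_j/\sigma$. First choose positive weights $\ell_j$ minimizing

$$\sum_j\ell_j+\log\det\Big(I+\sum_ja_ja_j^T/\ell_j\Big).\tag{4}$$

Then draw a subset $S$ with

$$P(S)\ \propto\ \det\big(\langle a_i,a_j\rangle\big)_{i,j\in S}\ \prod_{j\in S}\ell_j^{-1},\tag{5}$$

and project the fit onto the span of the selected vectors. By the Cauchy–Binet formula, (4) is convex in $(\log\ell_j)$. The determinantal law (5) can be sampled in polynomial time [Hough et al. (2006)].

## 3. Theoretical results

### 3.1. Nonasymptotic bounds

For a compact convex set $K$ containing the origin of a Euclidean space, and a standard Gaussian vector $g$, define

$$D(K)=E\sup_{z\in K}\{2\langle g,z\rangle-|z|^2\}=E\Big\{|g|^2-\min_{z\in K}|g-z|^2\Big\}.$$

This is the expected reduction in the residual sum of squares when $K$ is fitted to pure noise.

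**Theorem 1.** *Let $a_1,\dots,a_q$ be any nonzero vectors, and let $Z=\{\sum_jf_ja_j:|f_j|\le1\}$. The subset $S$ produced by thinning satisfies*

$$E|S|\le\frac\pi2D(Z),\qquad E|z-P_Sz|^2\le\frac\pi2D(Z)\quad\text{for every }z\in Z.$$

*In particular, for every $z\in Z$,*

$$\min_S\big\{|z-P_Sz|^2+|S|\big\}\le\pi D(Z).\tag{6}$$

The left side of (6) is the risk of least squares on the ideal subset at unit noise level. The vectors may be arbitrarily collinear, and the bound does not involve their number.

One cannot replace $D(Z)$ by the minimax risk over $Z$ at the same noise level. A familiar example from column subset selection shows this. Take $a_j=(e_0+e_j)/\sqrt q$ with orthonormal $e_j$ and $q\ge4$. Estimating only the $e_0$ coordinate has risk at most 2 on $Z$. But for $z=\sum a_j$ and $1\le|S|\le q/4$, the squared bias is at least $q/(16|S|)$, so the left side of (6) is at least $\sqrt q/2$.

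The remedy is to use the minimax risks at larger sample sizes too. Put

$$\epsilon_n=\min\Big\{\sum_{j\ge0}2^jR_{4^jn},\ \Big(\frac{BM\sigma^2}n\Big)^{2/3}\Big\}+\frac{d\sigma^2+B^2M^2}n.\tag{7}$$

**Theorem 2.** *There is a universal constant $C_0$ with the following property. For every solid class $\mathcal F$, every $n\ge1$, every $p\ge n^2$ and every $\beta\in\mathcal F$, some grid spline $s$ satisfies*

$$\|\beta-s\|_\Gamma^2+\frac{\sigma^2|s|_0}n\le C_0\epsilon_n .$$

The series in (7) is of the order of the minimax rate when that rate is a power faster than $n^{-1/2}$. The second expression, which comes from the functional nature of the predictor, handles rates slower than $n^{-2/3}$. These two ranges overlap.

### 3.2. Rates of convergence

Recall that $\rho_n$ is regularly varying if it is a power of $n$ times a slowly varying factor, as with $n^{-r}(\log n)^b$. Some statements also use the following small-ball condition, which every centered Gaussian predictor satisfies.

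**A-1.** There is $\kappa>0$ such that $P(|\langle X,h\rangle|\ge\kappa\|h\|_\Gamma)\ge\kappa$ for every $h\in L^2$.

All $O_P$ statements below are uniform over the class.

**Theorem 3.** *Let $\mathcal F$ be solid, and let $\rho_n$ be regularly varying with $\liminf n\rho_n>0$. Suppose that estimators $\tilde\beta_n$ have maximal prediction risk $O(\rho_n)$ over $\mathcal F$. Then $\epsilon_n=O(\rho_n)$. Moreover, there are integers*

$$k_n=O(\min\{n\rho_n,n^{1/3}\})$$

*such that a $\|\cdot\|_\Gamma$-nearest point $\hat\beta_n$ to $\tilde\beta_n$ in $\mathcal S_{k_n,n^2}$ satisfies*

$$\sup_{\beta\in\mathcal F}E\|\hat\beta_n-\beta\|_\Gamma^2=O(\rho_n).$$

*Under A-1, the nearest point may instead be taken in the empirical norm of $n$ fresh curves. The squared prediction error is then $O_P(\rho_n)$.*

Thus a rate $n^{-4/5}$ can be kept with $O(n^{1/5})$ knots, and a rate $(\log n)/n$ with $O(\log n)$ knots. Next we remove the need for a pilot estimator or for knowledge of the class.

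**Theorem 4.** *Let $p=n^2$, and let $\hat\beta$ be obtained by minimizing (3) over all subsets, with minimizer $\hat S$. For $n\ge\max(2,L)$, put $n'=\lceil n/L\rceil$. For every solid class,*

$$\sup_{\beta\in\mathcal F}E\Big\{\|\hat\beta-\beta\|_n^2+\frac{\sigma^2L|\hat S|}n\Big\}\le C\epsilon_{n'},$$

*with $C$ universal. Under A-1, also $\|\hat\beta-\beta\|_\Gamma^2=O_P(\epsilon_{n'})$.*

Whenever $R_n=O(n^{-r})$ with $0<r\le1$, this one estimator therefore has rate $(\log n/n)^r$. The knot count in Theorem 3 is nearly the smallest possible, for each design and class separately.

**Proposition 1.** *Assume A-1, and let $\mathcal F$ be solid with $R_n\asymp n^{-r}$ for some $0<r<1$. Suppose that estimators with values in $\mathcal S_{k_n,p_n}$ have maximal prediction risk $O(n^{-r})$, where $p_n$ grows at most polynomially. Then $k_n\gtrsim n^{1-r}/\log n$ for all large $n$.*

## 4. Extensions

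### 4.1. Efficient computation

The search in Theorem 4 is combinatorial. Thinning avoids it for norm balls that treat all time points alike. Let $\|\cdot\|_*$ be a rearrangement-invariant Banach function norm on $[0,1]$, such as a multiple of an $L^q$ or Orlicz norm [Bennett and Sharpley (1988)]. Let $\mathcal F_*$ be the class of $\beta$ such that $\beta^{(d-1)}$ is absolutely continuous, $\|\beta^{(d)}\|_*\le1$ and $\max_{i<d}|\beta^{(i)}(0)|\le M_0$.

**Theorem 5.** *There is a randomized spline estimator $\hat\beta$ of degree $d$, depending only on the data, $d$ and $\sigma$, with the following property. If $X$ is centered Gaussian and $R_n=O(n^{-r})$ over $\mathcal F_*$, where $0<r\le1$, then*

$$\|\hat\beta-\beta\|_\Gamma^2+\frac{\#\{\text{knots of }\hat\beta\}}n=O_P(n^{-r}\log^3n).$$

*With probability tending to one, computing $\hat\beta$ requires only polynomially many convex programs and determinantal draws, each of polynomial size.*

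The procedure, described in Appendix D, computes a short list of constrained least squares fits, thins each one, and selects among the results.

### 4.2. Estimating the coefficient function

An estimate that is to be interpreted should also be close to $\beta$. That kind of accuracy is preserved by the same number of knots.

**Proposition 2.** *Let $\mathcal F$ be solid, $0<r<1$ and $0<r'\le1$. Suppose that estimators $\tilde\beta_n$ satisfy*

$$\sup_{\mathcal F}E\|\tilde\beta_n-\beta\|_\Gamma^2=O(n^{-r}),\qquad\sup_{\mathcal F}E\|\tilde\beta_n-\beta\|_2^2=O(n^{-r'}).$$

*Then some spline estimator with $O(n^{1-r})$ knots satisfies both bounds.*

### 4.3. Keeping zero regions

The approximation in Theorem 2 can retain any stretches on which a curve is already simple. The next result applies equally to the true function and to any estimate that lies in $\mathcal F$.

**Proposition 3.** *Let $\mathcal F$ be solid. Suppose that $\beta\in\mathcal F$ is a polynomial of degree less than $d$, possibly zero, on each of $J$ disjoint open intervals. There is a spline $s$ of degree $d-1$ with free knots that equals $\beta$ on those intervals and satisfies*

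$$\|\beta-s\|_\Gamma^2+\frac{\sigma^2|s|_0}n\le C_d\Big(\epsilon_n+\frac{\sigma^2J}n\Big).$$

### 4.4. Generalized linear models

Theorem 2 and the expectation bound of Theorem 3 use the law of the response only through one inequality: the Kullback–Leibler divergence per observation is at most $\|\beta-\beta'\|_\Gamma^2/(2\sigma^2)$. They hold, with the same loss, in every model satisfying this inequality. Functional logistic regression is an example, with $\sigma^2=4$.

## 5. Discussion

Over solid classes, a sparse derivative can be required of the estimate without being assumed of the truth. This supports the aim of James, Wang and Zhu (2009) well outside the sparse model that they analyzed.

Several ingredients have precedents. Reducing a solid class to boxes follows Donoho, Liu and MacGibbon (1990). The weights in (4) are a regularized form of those of Lewis (1978), and the same objective appears in sparse Bayesian learning [Wipf and Nagarajan (2008)]. The expected projection under a determinantal law is known from column subset selection [Dereziński, Khanna and Mahoney (2020)]. Lemma 1 is analogous to the contraction theorem for the Wills functional of Mourtada (2023). Lemma 2 uses local entropy as in Yang and Barron (1999), and is a localized counterpart of the bound of Pathak and Zhivotovskiy (2026) on Gaussian width by integrated minimax risks. To our knowledge, inequality (6) and its consequences for general solid classes are new.

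On the computational side, Zhang (2013) gave a nearly minimax polynomial-time estimator over an $\ell_1$ ball for every fixed design. Neykov (2026) studied convex sets invariant under sign changes and permutations, with conditions on the covariance spectrum. Theorem 5 concerns rates rather than a single sample size. It allows any Gaussian covariance, adapts to the norm, and returns few knots.

There are limitations. We do not show that the original lasso or Dantzig versions of FLiRTI attain these rates. We do not recover the true zero set, which need not be identifiable here. Classes that constrain two derivatives at once need not be solid.

## Appendix A: Proof of Theorem 1

We first record some properties of $D$. It increases with the set, is invariant under linear isometries, is additive over Cartesian products, and is at most the dimension. Also $D(tK)\le tD(K)$ for $t\ge1$. All of these follow directly from the definition.

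For $\delta>0$ let $U=\sup\{\langle g,z\rangle:z\in K,\ |z|\le\delta\}$ and $w(\delta)=EU$. Convexity gives $\langle g,z\rangle\le U\max(1,|z|/\delta)$ on $K$, so $2\langle g,z\rangle-|z|^2\le2U+U^2/\delta^2$. Since $\operatorname{Var}U\le\delta^2$,

$$D(K)\le2w(\delta)+w(\delta)^2/\delta^2+1.\tag{8}$$

**Lemma 1.** *If $K$ is compact, convex and symmetric about the origin, and $Q$ is a linear map of norm at most one, then $D(QK)\le D(K)$.*

*Proof.* The set $QK$ is isometric to $(Q^TQ)^{1/2}K$. By continuity we may therefore assume that $Q=e^{-A}$, with $A$ symmetric and positive semidefinite. Let $z=z_s(g)$ be the projection of $g$ onto $e^{-sA}K$. It is the unique maximizer in the definition of $D$. Danskin's theorem and dominated convergence give

$$\frac d{ds}D(e^{-sA}K)=-2E\langle g-z,Az\rangle .$$

The projection is the 1-Lipschitz gradient of a convex function. Its Jacobian $H$ is therefore symmetric, with $0\preceq H\preceq I$, almost everywhere. Symmetry of $K$ gives $Ez=0$. For a unit vector $e$, the Gaussian Poincaré inequality and integration by parts yield

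$$E\langle e,z\rangle^2\le E|He|^2\le E\,e^THe=E\langle e,g\rangle\langle e,z\rangle .$$

Sum this over an eigenbasis of $A$, weighted by the eigenvalues. We obtain $E\langle g-z,Az\rangle\ge0$, so the derivative is nonpositive. ∎

*Proof of Theorem 1.* The objective (4) is at least $\ell_j+\log(1+|a_j|^2/\ell_j)$ for each $j$, so its minimum is attained. At a minimizer put

$$W=\sum_ja_ja_j^T/\ell_j,\qquad Q=(I+W)^{-1/2},\qquad k=\sum_j\ell_j .$$

Differentiating in $\ell_j$ gives $\ell_j=|Qa_j|$. Hence $k=\operatorname{tr}(QWQ)=\operatorname{tr}(I-Q^2)$. For $z\in Z$ and a unit vector $x$, the Cauchy–Schwarz inequality gives

$$\langle x,Qz\rangle^2\le k\sum_j\langle x,Qa_j\rangle^2/\ell_j=k\,x^T(I-Q^2)x\le k .$$

Thus

$$|Qz|^2\le k\qquad\text{for all }z\in Z.\tag{9}$$

Let $c=\sqrt{2/\pi}$ and $z(g)=c\sum_j\operatorname{sign}\langle g,Qa_j\rangle\,a_j$, which lies in $Z$. Then $E\langle g,Qz(g)\rangle=c^2k$, while (9) gives $|Qz(g)|^2\le c^2k$. By Lemma 1,

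$$D(Z)\ge D(QZ)\ge2c^2k-c^2k=2k/\pi.\tag{10}$$

Let $\Delta_S$ denote the right side of (5). The Cauchy–Binet formula gives $\sum_S\Delta_S=\det(I+W)$. Applying it with one more vector $x$ gives

$$\sum_S\Delta_S\big(1+|x-P_Sx|^2\big)=\det(I+W+xx^T)=\det(I+W)\big(1+|Qx|^2\big).$$

So $E(I-P_S)=Q^2$. The selected vectors are linearly independent almost surely. Therefore $E|S|=\operatorname{tr}(I-Q^2)=k$, and $E|z-P_Sz|^2=|Qz|^2\le k$. Now apply (10). ∎

## Appendix B: Proof of Theorem 2

Give functions the seminorm $|h|=\sqrt n\|h\|_\Gamma/\sigma$. A finite-dimensional space of functions becomes Euclidean once functions at distance zero are identified.

**Lemma 2.** *Let $K$ be finite-dimensional, compact and convex, with $0\in K$ and $\beta_0+K\subset\mathcal F$ for some $\beta_0$. For a universal constant $C$,*

$$D(K)\le C\Big(1+\frac n{\sigma^2}\sum_{j\ge0}2^jR_{4^jn}\Big).$$

*Proof.* Put $m_j=1+4^jnR_{4^jn}/\sigma^2$ and $T=\sum_j2^{-j}m_j$. We may assume that $T<\infty$, and must show that $D(K)\le CT$.

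Let $h(\eta)$ be the logarithm of the largest number of points of $K$ that are more than $\eta/2$ apart and lie within $\eta$ of a common center in $K$. Shrinking toward the center shows that $h$ is nonincreasing.

Set $\eta_j^2=32\cdot4^{-j}m_j$, so that $\eta_j\to0$. From $4^jn$ observations, some estimator has maximal risk at most $4^{-j}m_j$ in $|\cdot|^2$. By Markov's inequality it identifies each member of a configuration at radius $\eta_j$, translated by $\beta_0$, with probability at least $1/2$. The divergence of each member from the center is at most $4^j\eta_j^2/2=16m_j$. Fano's inequality gives

$$h(\eta_j)\le2(16m_j+\log2)\le34m_j .$$

For $\eta<\eta_0$, the first $j$ with $\eta_j\le\eta$ satisfies $\eta<\eta_{j-1}$ and $h(\eta)\le34m_j$. Using $2\sqrt{m_{j-1}m_j}\le m_{j-1}+m_j$, we get

$$\int_0^\delta\sqrt{h(\eta)}\,d\eta\le\delta\sqrt{34m_0}+\sum_{j\ge1}\eta_{j-1}\sqrt{34m_j}\le C(\delta\sqrt T+T).$$

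By repeated halving, the set $\{z\in K:|z|\le\delta\}$ has entropy at most $\sum_{l<i}h(2^{-l}\delta)$ at radius $2^{-i}\delta$. Dudley's bound and subadditivity of the square root then give

$$w(\delta)\le C\sum_{l\ge0}2^{-l}\delta\sqrt{h(2^{-l}\delta)}\le2C\int_0^\delta\sqrt{h(\eta)}\,d\eta .$$

Take $\delta=\sqrt T$ in (8). ∎

*Proof of Theorem 2.* Partition $\Theta$ into cells $C_j$: the $d$ monomial indices and the intervals $I_j=((j-1)/p,j/p]$. Let $\theta_j$ be the grid index in $C_j$, and put

$$\beta_j=\int_{C_j}\psi_\theta\,d\gamma,\qquad\bar\beta_j=\gamma(C_j)\psi_{\theta_j},\qquad b=\sqrt nBM/\sigma .$$

Since $\|\psi_\theta\|_2\le1$ and $\|\psi_u-\psi_v\|_2\le|u-v|^{1/2}$,

$$\sum_j|\beta_j|\le b,\qquad\sum_j|\beta_j-\bar\beta_j|\le b/\sqrt p .$$

Let $Z$ and $\bar Z$ be the sets of Theorem 1 generated by $(\beta_j)$ and $(\bar\beta_j)$, omitting zero vectors. Comparing points with the same multipliers $f_j$ gives

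$$D(\bar Z)\le D(Z)+2(b+b^2)/\sqrt p.\tag{11}$$

Solidity implies $\beta/2+Z/2\subset\mathcal F$. Since $D(Z)\le2D(Z/2)$, Lemma 2 gives one bound on $D(Z)$.

For a second bound, let $P$ project onto the span of the dictionary for a grid of size $k$. Then $\sum_j|(I-P)\beta_j|\le b/\sqrt k$, and

$$2\langle g,z\rangle-|z|^2\le|Pg|^2+2\langle g,(I-P)z\rangle .$$

Hence $D(Z)\le k+d+2b/\sqrt k$. With $k=\lceil b^{2/3}\rceil$ this is at most $3b^{2/3}+d+1$. Together the two bounds give, for every $p$,

$$D(Z)\le Cn\epsilon_n/\sigma^2.\tag{12}$$

For $p\ge n^2$, both the last term of (11) and $|\beta-\sum\bar\beta_j|^2$ are at most $C(1+B^2M^2/\sigma^2)$. Apply (6) to $\sum\bar\beta_j$ and multiply by $\sigma^2/n$. ∎

## Appendix C: Proofs of Theorems 3 and 4 and Proposition 1

We use two standard lemmas. For the second, compare Lecué and Mendelson (2017).

**Lemma 3.** *Fix the design and let $Y=\mu+\sigma g$. There is a variable $\xi\ge0$ with $E\xi\le4$ such that, whenever (3) is no larger at $S$ than at $T$,*

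$$\tfrac12|P_SY-\mu|^2+\sigma^2L|S|\le\tfrac32|\mu-P_T\mu|^2+49\sigma^2L|T|+4\sigma^2\xi .$$

*Proof.* Take $\sigma=1$, $q=p+d$ and $\xi=\max_A(|P_Ag|^2-6L|A|)$, the maximum being over all subsets. Then $Ee^{\xi/4}\le(1+\sqrt2q^{-3/2})^q\le e$, so $E\xi\le4$. Comparing criteria gives

$$|P_SY-\mu|^2+25L|S|\le|\mu-P_T\mu|^2+25L|T|+2\langle g,P_SY-P_T\mu\rangle .$$

The last term is at most $4|P_{S\cup T}g|^2+\frac12|P_SY-\mu|^2+\frac12|\mu-P_T\mu|^2$. Substitute the definition of $\xi$. ∎

**Lemma 4.** *Assume A-1 and fix a dictionary of $q\ge2$ functions. There are $c,C>0$, depending only on $\kappa$, such that the following holds with probability at least $1-e^{-cn}$. For every $\beta$, and all combinations $s,s'$ with at most $cn/\log q$ terms in total,*

$$\|s'-\beta\|_\Gamma^2\le C\big(\|s'-\beta\|_n^2+\|s-\beta\|_n^2+\|s-\beta\|_\Gamma^2\big).$$

*Proof.* As $h$ ranges over $k$-term combinations, the sets $\{x:|\langle x,h\rangle|\ge\kappa\|h\|_\Gamma\}$ have VC dimension $O(k\log q)$. If $k\le cn/\log q$, the VC inequality shows that they all have empirical frequency at least $\kappa/2$, with the stated probability. Then $\|h\|_n^2\ge\kappa^3\|h\|_\Gamma^2/2$. Take $h=s'-s$ and use the triangle inequality. ∎

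*Proof of Theorem 3.* Let $-r$ be the index of $\rho_n$. If $r>1/2$, Potter's bound gives $\rho_{4^jn}\le2\cdot4^{-jr_1}\rho_n$ for some $r_1>1/2$ and all large $n$. The series in (7) is then $O(\rho_n)$. If $r\le1/2$, then $n^{-2/3}=o(\rho_n)$. In both cases $\epsilon_n=O(\rho_n)$.

Put $k_n=\lfloor C_0n\epsilon_n/\sigma^2\rfloor$, which has the stated order. The spline $s$ of Theorem 2 belongs to $\mathcal S_{k_n,n^2}$, so

$$\|\hat\beta_n-\beta\|_\Gamma\le2\|\tilde\beta_n-\beta\|_\Gamma+\|s-\beta\|_\Gamma .$$

This proves the expectation bound. With fresh curves, the same inequality holds in their empirical norm, and the expected squares of the two terms on the right are unchanged. Lemma 4 applies because $k_n=O(n^{1/3})$. ∎

*Proof of Theorem 4.* Take $s$ from Theorem 2 at sample size $n'$, and let $T$ be its support. Apply Lemma 3 conditionally on the curves. The first claim follows from $E\|s-\beta\|_n^2=\|s-\beta\|_\Gamma^2$ and $L/n\le2/n'$. Both $|T|$ and $E|\hat S|$ are $O(n^{1/3})$, so Lemma 4 gives the second claim. ∎

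*Proof of Proposition 1.* For large $N$, every $\beta\in\mathcal F$ is within squared distance $CN^{-r}$ of $\mathcal S_{k_N,p_N}$. Put $n=\lfloor N/A\rfloor$ for a constant $A$ to be chosen. If $2k_N>cn/\log(p_N+d)$, with $c$ from Lemma 4, the conclusion is immediate.

Otherwise, use $n$ observations to minimize (3) over subsets of size at most $k_N$. Replace the estimate by zero if its $\Gamma$-norm exceeds $2BM$. This cannot increase its error, and bounds that error by $3BM$. Lemmas 3 and 4 give

$$c'n^{-r}\le R_n\le C'\Big(N^{-r}+\frac{1+k_N\log N}n+e^{-cn}\Big),$$

with constants independent of $A$. Choose $A$ with $C'A^{-r}\le c'/2$. Since $r<1$, it follows that $k_N\log N\gtrsim N^{1-r}$. ∎

## Appendix D: Proof of Theorem 5

*The procedure.* Take $p=2^J$ with $n^2\le p<2n^2$. Use the dictionary consisting of the monomials and $\phi_j=\int_{I_j}\psi_u\,du$. Each $\phi_j$ has $d$th derivative $1_{I_j}$, and so has at most two knots. Scale $Y$ and $V$ by $1/\sigma$. In the coordinates of the $\phi_j$, define

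$$\mathcal P_l=\{x\in\mathbb R^p:\|x\|_\infty\le1,\ \|x\|_1\le2^l\},\qquad0\le l\le J .$$

For each power of two $m$ with $1\le m\le2(n+d)$, and each $l$, find $t_l=t_l(m)$ such that

$$D(t_lV\mathcal P_l)\le4m,\qquad t_l\ge t\ \text{ whenever }t\le p^2\text{ and }D(tV\mathcal P_l)\le m.\tag{13}$$

To do so, start at $t=p^2$ and halve $t$ until a Monte Carlo estimate of $D(tV\mathcal P_l)$, based on $n^2$ draws, is at most $3m$. If all estimates are accurate to within one, then (13) follows from $D(2K)\le2D(K)$.

Each draw is a quadratic program. Its value has gradient in $g$ of norm at most $2|g|$, so its variance is at most $4n$. Since $D(tV\mathcal P_l)\le2t\sum_j|V_j|$, only $O(\log^3n)$ estimates are needed, with probability tending to one. By Chebyshev's inequality they are then all accurate with probability tending to one.

Let $\mathcal K_m=[-p,p]^d\times\sum_lt_l\mathcal P_l$, where the first factor holds the monomial coefficients. Fit least squares over $\mathcal K_m$, and thin the fit to obtain $S_m$. Finally, select $\hat S$ among the $S_m$ by (3).

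*Population complexity.* Put

$$\mathcal H=\Big\{x:\Big\|\sum_jx_j1_{I_j}\Big\|_*\le1\Big\},\qquad K=\Big\{\sum_jx_j\phi_j:x\in\mathcal H\Big\}\subset\mathcal F_* .$$

In the seminorm of Appendix B, let $\delta^2=1+D(K)$. The norm $\|\cdot\|_*$ dominates a multiple of the $L^1$ norm, so $K\subset M\operatorname{conv}\{\pm p\phi_j\}$ for a constant $M$. The bound for a maximum of $2p$ Gaussian variables gives $\delta^2=O(\sqrt{n\log n})$. If $r>1/2$, Lemma 2 also gives $\delta^2=O(n^{1-r})$. In all cases,

$$\delta^2=O(n^{1-r}\sqrt{\log n}).\tag{14}$$

*Empirical complexity.* The set $V\mathcal H$ has the law of $GK$, where $G$ has $n$ rows of independent $N(0,1/n)$ entries. For $K$ we have $w(\delta)\le(D(K)+\delta^2)/2\le\delta^2$.

Gordon's (1988) inequality states that, for a subset of the unit sphere with Gaussian width $w$, the infimum of $\sqrt n|Gz|$ is at least $\sqrt{n-1}-w-v$ with probability at least $1-e^{-v^2/2}$. Since $\delta=o(\sqrt n)$, with probability tending to one we have $|Gz|\ge|z|/2$ for all $z\in K$ with $|z|=\delta$. By convexity this extends to $|z|\ge\delta$. On this event,

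$$\sup_{z\in K}\{2\langle g,Gz\rangle-|Gz|^2\}\le2U+4U^2/\delta^2,\qquad U=\sup_{z\in K,\,|z|\le\delta}\langle G^Tg,z\rangle .$$

The vector $G^Tg$ is distributed as $|g|/\sqrt n$ times an independent standard Gaussian vector. So $EU^2\le\delta^4+\delta^2$, and $D(V\mathcal H)=O_P(\delta^2)$.

*One candidate is good.* Let $m$ be the least power of two that is at least $\max\{d,D(V\mathcal H)\}$. It is on the list, and $m=O_P(\delta^2)$. Let $x_j$ be the mean of $\beta^{(d)}$ on $I_j$. Averaging over cells is a contraction in a rearrangement-invariant space, so $x\in\mathcal H$. Replacing $\beta^{(d)}$ by these means changes $\beta$ by at most $M/\sqrt p$ in $L^2$.

Let $x_1^*\ge x_2^*\ge\cdots$ be the ordered absolute coordinates. The vertices of $\mathcal P_l$ are the sign vectors with $2^l$ nonzero entries, so $x^*_{2^l}\mathcal P_l\subset\mathcal H$. For large $n$ we have $x_1^*\le Mp\le p^2$, and (13) gives $x^*_{2^l}\le t_l$. Grouping the coordinates by dyadic rank shows that $x\in\sum_lx^*_{2^l}\mathcal P_l$. Thus $\mathcal K_m$ contains the coefficients of the discretized $\beta$ for large $n$.

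For symmetric compact convex sets $K_1,\dots,K_N$, apply Lemma 1 to the map $(z_i)\mapsto N^{-1/2}\sum z_i$ on $\sqrt N\prod K_i$. This gives $D(\sum K_i)\le\sqrt N\sum D(K_i)$. Hence

$$D(V\mathcal K_m)\le4(J+2)^{3/2}m .$$

Condition on the curves and the simulation. Let $\mu$ be the true mean vector, $\mu_0$ its discretized version, and $\hat\mu$ the projection of $Y$ onto $V\mathcal K_m$. With $g=Y-\mu$, the projection inequality gives

$$|\hat\mu-\mu|^2\le|\mu_0-\mu|^2+2\langle g,\hat\mu-\mu_0\rangle-|\hat\mu-\mu_0|^2 .$$

Since $\hat\mu-\mu_0\in2V\mathcal K_m$, the conditional risk is at most $|\mu_0-\mu|^2+2D(V\mathcal K_m)$. Here $|\mu_0-\mu|^2=O_P(1)$.

The set $\mathcal K_m$ is convex and invariant under sign changes, so it contains the box determined by the fitted coefficients. Theorem 1 therefore gives

$$|\mu-P_{S_m}\mu|^2+|S_m|=O_P(\delta^2\log^{3/2}n).$$

Lemma 3 holds simultaneously for all pairs of subsets, so it applies with $T=S_m$. It yields

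$$n\|\hat\beta-\beta\|_n^2+|\hat S|=O_P(\delta^2\log^{5/2}n).$$

Finally, apply Theorem 1 to the functions $x_j\phi_j$ in the population seminorm, and add the polynomial part of $\beta$. This gives a deterministic $s$ with $O(\delta^2)$ terms and $\|s-\beta\|_\Gamma^2=O(\delta^2/n)$. Since $\delta^2=O(\sqrt{n\log n})$, Lemma 4 applies to $s$ and $\hat\beta$. Together with (14), it completes the proof. ∎

## Appendix E: Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Put $t^2=n^{1-r+r'}$ and $p=n^4$. Repeat the construction of Appendix B in the norm

$$|h|^2=n\|h\|_\Gamma^2/\sigma^2+t^2\|h\|_2^2 .$$

Now $b=O(n)$, so the discretization errors are $O(1)$. Embedding $Z$ in a product gives $D(Z)\le D_1+D_2$, with one term for each part of the norm. By (12) and Theorem 3, $D_1=O(n^{1-r})$. If $r'\le1-r$, then $D_2\le2tM=O(n^{1-r})$.

Otherwise put $\nu=2(1-r)/r'<2$ and $K=\beta/2+Z/2$. Fix a large constant $A\ge2BM$. For $m\ge1$, consider the part of $K$ within $\Gamma$-distance $Am^{-r/2}$ of one of its points. With $\lceil m\rceil$ observations, the divergences there are $O(m^{1-r})$. Fano's inequality, used as in Lemma 2, shows that this part can be covered by $\exp(Cm^{1-r})$ $\Gamma$-balls of half the radius, centered in $K$. The same argument covers it by $\exp(Cm^{1-r})$ $L^2$-balls of radius $Cm^{-r'/2}$.

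Iterate the first covering along $m=4^{l/r}$, $l=0,1,\dots$, and finish with the second. The $L^2$ entropy of $K$ at radius $\eta$ is then at most $C\eta^{-\nu}$, uniformly in $p$ and $\beta$. In the norm $t\|\cdot\|_2$, with $\delta^2=n^{1-r}$, Dudley's bound for $Z$ gives

$$w(\delta)\le C\delta(t/\delta)^{\nu/2}=C\delta^2 .$$

By (8), $D_2=O(n^{1-r})$ in this case too.

Theorem 1 now supplies a grid spline $s$ with $|\beta-s|^2+|s|_0\le Cn^{1-r}$. By assumption, $E|\tilde\beta_n-\beta|^2=O(n^{1-r})$. The nearest grid spline to $\tilde\beta_n$ with at most $Cn^{1-r}$ terms therefore has risk $O(n^{1-r})$ in $|\cdot|^2$. This gives both bounds. ∎

*Proof of Proposition 3.* The measure $\gamma$ vanishes on the $J$ intervals. Take $p=n^2$ and refine the cells of Appendix B, so that each remaining interval cell lies in one component of their complement.

On each such cell, replace the positive and negative parts of $\gamma$ by positive measures on that cell with at most $d$ atoms and the same moments of orders $0,\dots,d-1$. This is possible by the theorem of Richter (1957). Let $\bar\beta_j$ be the resulting spline, and leave the monomial terms unchanged. Then $\bar\beta_j$ has at most $2d$ terms and agrees with $\beta_j$ on each of the $J$ intervals. The discretization bounds of Appendix B hold with an extra factor of two.

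Let $c_j\in\mathbb R^{dJ}$ list the polynomial coefficients of $\bar\beta_j$ on those intervals. For $t>0$, the set generated by the vectors $(\bar\beta_j,tc_j)$ has complexity at most $D(\bar Z)+dJ$. By (6) there are a subset $S$ and coefficients $x_j$, vanishing off $S$, such that

$$\Big|\sum_j(1-x_j)\bar\beta_j\Big|^2+t^2\Big|\sum_j(1-x_j)c_j\Big|^2+|S|\le\pi\{D(\bar Z)+dJ\}.$$

Let $t\to\infty$ along a sequence on which $S$ is constant. The pairs of sums stay bounded in a fixed closed affine subspace, so they have a limit point in that subspace. Its second coordinate is zero. The corresponding spline $s=\sum_{j\in S}x_j\bar\beta_j$ equals $\beta$ on the $J$ intervals and has at most $2d|S|$ terms. The bound follows from (11) and (12). ∎
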